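\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fb}{\overline f_{D,\lambda}}
\newcommand{\fD}{f_{D,\lambda}}
\newcommand{\eps}{\varepsilon}

\title{Distributed Regularized Least Squares by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short error analysis of distributed regularized least squares in a
reproducing kernel Hilbert space (RKHS). We estimate the expected distance, in
the $L^2$ and RKHS metrics, between the average of the local estimators and the
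estimator computed from all the data. The proof uses the first order resolvent
identity and the variance of a sample mean, and no concentration inequality.
The main theorem of Lin, Guo and Zhou (arXiv:1608.03339) on this distance turns
out to lack a term: a two-point example shows that it is false as stated. We
prove it, for all values of the parameters, with that term restored. We also
recover their bound for a single machine with a smaller constant, and their
distributed learning rates under weaker assumptions.
\end{abstract}

\section{Introduction and the Distributed Algorithm}

Kernel methods are expensive on large data sets, since a direct solver stores
and inverts a matrix with one row for each observation. A common remedy is to
split the data among several machines, solve the smaller problems separately,
and average the answers. For least squares regression, this procedure was
analyzed by Zhang, Duchi and Wainwright \cite{ZDW} under moment conditions on
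the eigenfunctions of the kernel, and by Lin, Guo and Zhou \cite{LGZ} without
such conditions.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with RKHS
$(\HK,\|\cdot\|_K)$. For a sample $S=\{(x_i,y_i)\}_{i=1}^n$ in
$\mathcal X\times\mathbb R$ and $\lambda>0$, put
\[
f_{S,\lambda}=\arg\min_{f\in\HK}
\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.
\]
A sample $D$ of size $N$ is split into nonempty parts $D_1,\dots,D_m$ according
to a fixed partition of the indices. The distributed estimator is
\[
\fb=\sum_{j=1}^m\frac{|D_j|}{N}f_{D_j,\lambda}.
\]

The main theorem of \cite{LGZ} bounds the expected norm of $\fb-\fD$. Its proof
expands the inverse of a regularized empirical operator $L_S+\lambda I$ to
second order, applies an exponential inequality to the factors, and integrates
the tail of their product. In this paper we show that the first order identity
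and second moments are enough. Once the noise has been averaged out, the
inverse enters the noise term only through
$(L_S+\lambda I)^{-1}L_S(L_S+\lambda I)^{-1}$, and this operator has norm at
most $1/(4\lambda)$ for every sample.

The theorem of \cite{LGZ} cannot be proved word for word, because it omits a
bias term (Proposition \ref{prop:example}). What we prove is its corrected form
(Theorem \ref{thm:corrected}), together with a simpler explicit bound
(Theorem \ref{thm:main}). All our references to \cite{LGZ} are to the arXiv
version. We have not compared its statements with those of the journal version.

\section{Main Results}

The observations are drawn independently from a probability measure $\rho$ on
$\mathcal X\times\mathbb R$ with $E[y^2]<\infty$. Write $f_\rho(x)=E[y|x]$ and
$\sigma_\rho^2(x)=\operatorname{Var}(y|x)$. Let $\rho_X$ be the law of $x$ and
$\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$. Set $K_x=K(\cdot,x)$ and
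$\kappa=\sup_x\|K_x\|_K$. With $(K_x\otimes K_x)f=f(x)K_x$, the integral
operator on $\HK$ and the population version of $f_{S,\lambda}$ are
\[
L_K=E[K_x\otimes K_x],\qquad f_\lambda=(L_K+\lambda I)^{-1}E[yK_x].
\]
The bounds involve the effective dimension and the approximation error,
\[
\cN=\cN(\lambda)=\Tr\big((L_K+\lambda I)^{-1}L_K\big),\qquad
\eps=\|f_\lambda-f_\rho\|_\rho .
\]
We treat both metrics at once by using the norm
\[
\|f\|_\lambda=\|(L_K+\lambda I)^{1/2}f\|_K
=\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big)^{1/2}.
\]
A bound for $\|f\|_\lambda$ is a bound for both $\|f\|_\rho$ and
$\sqrt\lambda\|f\|_K$. The symbol $C_\kappa$ denotes constants that depend only
on $\kappa$.

\subsection{Error Bounds for the Distributed Estimator}

Our first result allows unbounded outputs and parts of any sizes.

\begin{theorem}\label{thm:main}
If $\sigma_\rho^2\le\sigma^2$ almost surely, then for every partition and every
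$\lambda>0$,
\[
E\|\fb-\fD\|_\lambda\le
\frac{\kappa^2(m+1)\sqrt{\cN}}{N\lambda}\,\eps
+\frac{\kappa(\sqrt m+1)\sqrt{\cN}}{2N\sqrt\lambda}\,\sigma .
\]
\end{theorem}

To compare with \cite{LGZ}, suppose that $|y|\le M$ and $|D_j|=N/m$ for all
$j$. Put
\[
a_n=\frac1{(n\lambda)^2}+\frac{\cN}{n\lambda},\qquad
t=\frac m{N\lambda},\qquad a=a_{N/m}=t^2+t\cN,
\]
and
\[
\Phi=a\Big\{m\sqrt t\,\eps+M\sqrt{\lambda/m}\,(1+a)\Big\}.
\]
In this notation, Theorem 1 of \cite{LGZ} asserts that
\begin{equation}\label{eq:claim}
E\|\fb-\fD\|_\rho\le C_\kappa\Phi,\qquad
E\|\fb-\fD\|_K\le C_\kappa\Phi/\sqrt\lambda .
\end{equation}
Both inequalities fail, even if the constant may depend on $K$, $\rho$ and
$\lambda$.

\begin{proposition}\label{prop:example}
Let $x$ be uniform on $\mathcal X=\{0,1\}$, and let $y=x$, $K(x,x')=xx'$ and
$\lambda=M=1$. If $m\ge2$, $N=m^4$ and the parts have equal sizes, then
\[
\sqrt2\,E\|\fb-\fD\|_\rho=E\|\fb-\fD\|_K\ge\frac t{64},
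\qquad\text{whereas}\qquad \Phi\le\frac{3t}{\sqrt m}.
\]
\end{proposition}

One additional term repairs the statement, with no additional hypothesis.

\begin{theorem}\label{thm:corrected}
Let $|y|\le M$ almost surely and $|D_j|=N/m$ for all $j$. For every
$\lambda>0$,
\begin{equation}\label{eq:corrected}
E\|\fb-\fD\|_\lambda\le C_\kappa\big(\Phi+t\sqrt{\cN}\,\eps\big).
\end{equation}
In particular, \eqref{eq:claim} holds as stated whenever $m^3\cN\ge N\lambda$.
\end{theorem}

\begin{remark}\label{rem:sharp}
The added term is the one dropped in the proof in \cite{LGZ}; see
Section \ref{sec:compare}. A separate computation in the Appendix, not used
elsewhere, shows that under the same assumptions
\begin{equation}\label{eq:sharp}
E\|\fb-\fD\|_\lambda\le C_\kappa(\Phi+t\eps).
\end{equation}
In Proposition \ref{prop:example}, $\cN$ and $\eps$ are positive constants, so
both corrections have exactly the order that the example requires.
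\end{remark}

For learning rates we use the usual regularity and capacity conditions
\begin{equation}\label{eq:conditions}
f_\rho=L_K^rg_\rho\ \text{ with } g_\rho\in L^2_{\rho_X},\ 0<r\le1,
\qquad \cN(\lambda)=O(\lambda^{-\gamma})\ \text{ with }\gamma>0 .
\end{equation}
Here $L_K$ acts on $L^2_{\rho_X}$, and $\gamma$ is the number $1/(2\alpha)$ of
\cite{LGZ}. The rates stated in that paper survive the correction.

\begin{corollary}\label{cor:difference}
Assume \eqref{eq:conditions} and that $\sigma_\rho^2$ is bounded. Let
$s=\max\{2r,1\}$ and $\lambda=(m/N)^{1/(s+\gamma)}$. If
$m\lambda^{2r-1+\gamma}\le1$, then
\[
E\|\fb-\fD\|_\rho=O\Big(\frac{\lambda^{s-1/2}}{\sqrt m}\Big),\qquad
E\|\fb-\fD\|_K=O\Big(\frac{\lambda^{s-1}}{\sqrt m}\Big).
\]
\end{corollary}

\begin{remark}
These are the rates of \cite[Corollary 3]{LGZ}, where the restriction on $m$ is
equivalent to $m^3\lambda^{s+2r-2+\gamma}\le1$. That restriction implies ours.
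For $r\le1/2$ the two powers of $\lambda$ agree. For $r>1/2$ we have
$\lambda\le1$ and $s+2r-2+\gamma\le3(2r-1+\gamma)$.
\end{remark}

\subsection{Error Bounds for a Single Machine and Minimax Rates}

The same method gives the second main theorem of \cite{LGZ}, with
$1+\kappa^2+4\kappa^4$ in place of its factor $1+59\kappa^2+59\kappa^4$.

\begin{theorem}\label{thm:single}
If $\sigma_\rho^2\in L^p_{\rho_X}$ for some $1\le p\le\infty$, then
\begin{align*}
E\|\fD-f_\rho\|_\rho\le{}&(1+\kappa^2+4\kappa^4)(1+\kappa)(1+a_N)\\
&\times\Big\{\Big(1+\frac1{\sqrt{N\lambda}}\Big)\eps
+\|\sigma_\rho^2\|_p^{1/2}\Big(\frac{\cN}N\Big)^{\frac12-\frac1{2p}}
\Big(\frac1{N\lambda}\Big)^{\frac1{2p}}\Big\}.
\end{align*}
\end{theorem}

Together with Theorem \ref{thm:main}, this shows that the distributed estimator
attains the minimax rate of \cite{CDV}.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:conditions} with $1/2\le r\le1$ and that $\sigma_\rho^2$ is
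bounded. If $\lambda=N^{-1/(2r+\gamma)}$ and
$m\le N^{(2r-1+\gamma/2)/(2r+\gamma)}$, then for every partition
\[
E\|\fb-f_\rho\|_\rho=O\big(N^{-r/(2r+\gamma)}\big).
\]
\end{corollary}

\begin{remark}
The corresponding result of \cite{LGZ} assumes bounded outputs, equal parts and
$r>1/2$. Its restriction on $m$ includes $m\le N^{(2r-1)/(2r+\gamma)}$.
\end{remark}

\section{Comparisons and Discussion}\label{sec:compare}

Our starting point is that of \cite{LGZ}. The operator formula for
$f_{S,\lambda}-f_\lambda$ can be found in Smale and Zhou \cite{SZ}. The
cancellation of the linear terms under averaging and the separation of noise
from approximation error (Lemma \ref{lem:decomp}) are taken from \cite{LGZ}, as
is the use of independence between machines. The first estimate of
Lemma \ref{lem:variance} is also there, following Caponnetto and De Vito
\cite{CDV}. Writing the conditional variance of a ridge estimator as a trace is
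classical; see \cite{HKZ} and \cite[Lemma 1]{MR}. We reprove what we use.

The simplification lies in Lemma \ref{lem:remainder}, which applies the trace
formula to the remainder left after the linear term is removed. In \cite{LGZ},
that remainder is bounded by products of up to three dependent random norms.
Its mean square then calls for moments of order six, which are obtained from
the inequality of Pinelis \cite{Pinelis}. If the noise is averaged before any
norm is split, a single random norm remains, and only its second moment is
needed.

Later work reaches the minimax rate in more general settings or with more
machines \cite{CLZ,GLZ,LC,LWZ}. These analyses use exponential inequalities to
compare $L_S+\lambda I$ with $L_K+\lambda I$. For example, Lin, Wang and Zhou
\cite{LWZ} allow $m$ of order $N^{(2r-1+\gamma)/(2r+\gamma)}/\log^3N$ for equal
parts, $\gamma\le1$ and noise with an exponential moment. Their range of $m$ is
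larger than that of Corollary \ref{cor:rate}.

Two earlier analyses that avoid concentration are the closest in spirit. Sun
and Wu \cite{SW} use leave-one-out estimates to obtain capacity independent
bounds for $\fb-f_\rho$. Mourtada and Rosasco \cite{MR} combine
exchangeability, the Sherman--Morrison formula and operator convexity to treat
one machine with $f_\rho\in\HK$. Their results concern the distance to
$f_\rho$. They do not give Theorem \ref{thm:main} by the triangle inequality,
since its bound is of order $1/N$ for fixed $m$ and $\lambda$. Our proof uses
neither leave-one-out estimators nor operator convexity.

We finally locate the gap behind \eqref{eq:claim}. In the estimate of the term
$J_2$ in \cite[Section 6]{LGZ}, the quantity $\kappa\sqrt{t\cN}$ is absorbed
into $59\kappa^4t^2+59\kappa^2t\cN$. This is not possible as $t\to0$ with $\cN$
fixed. The quantity multiplies $\kappa\sqrt t\,\eps$, so keeping it produces
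the last term of \eqref{eq:corrected}. The phenomenon behind
Proposition \ref{prop:example} is well known in parametric problems: averaging
does not reduce the bias of the local estimators \cite{RN,SSZ}. The example
also contradicts Corollary 2 of \cite{LGZ}, whose bounds are at most constant
multiples of those in \eqref{eq:claim}.

\section{First Order Decomposition and Second Moments}\label{sec:lemmas}

This section and the first paragraph of Section \ref{sec:distributed} contain
the whole proof of Theorem \ref{thm:main}. For a sample $S$ of size $n$, put
\[
L_S=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\quad
A_S=L_S+\lambda I,\quad B=L_K+\lambda I,\quad G_S=B^{-1/2}(L_K-L_S).
\]
We write $\|\cdot\|$ for the operator norm, which is at most the
Hilbert--Schmidt norm $\|\cdot\|_{HS}$. The identity
$A_S^{-1}-B^{-1}=B^{-1}(B-A_S)A_S^{-1}$ reads
\begin{equation}\label{eq:resolvent}
B^{1/2}(A_S^{-1}-B^{-1})=G_SA_S^{-1}.
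\end{equation}
Define
\[
\Delta'_S=\frac1n\sum_{i=1}^n(y_i-f_\rho(x_i))K_{x_i},\qquad
\Delta''_S=\frac1n\sum_{i=1}^n(f_\rho-f_\lambda)(x_i)K_{x_i}-\lambda f_\lambda,
\]
and the two remainders
\[
U_S=(A_S^{-1}-B^{-1})\Delta'_S,\qquad V_S=(A_S^{-1}-B^{-1})\Delta''_S .
\]

\begin{lemma}\label{lem:decomp}
With $w_j=|D_j|/N$, we have
\begin{align}
f_{S,\lambda}-f_\lambda&=B^{-1}(\Delta'_S+\Delta''_S)+U_S+V_S,
\label{eq:one}\\
\fb-\fD&=\Big(\sum_jw_jU_{D_j}-U_D\Big)+\Big(\sum_jw_jV_{D_j}-V_D\Big).
\label{eq:many}
\end{align}
\end{lemma}

\begin{proof}
The normal equation $A_Sf_{S,\lambda}=\frac1n\sum_iy_iK_{x_i}$ gives
$A_S(f_{S,\lambda}-f_\lambda)=\Delta'_S+\Delta''_S$, which is \eqref{eq:one}.
The first term on the right of \eqref{eq:one} is a sample mean. Its weighted
average over the $D_j$ is therefore its value for $D$, and it cancels in
$\fb-\fD$.
\end{proof}

The mean $\overline Z$ of $n$ independent copies of a random vector $Z$ in a
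Hilbert space satisfies $E\|\overline Z-EZ\|^2\le E\|Z\|^2/n$. We apply this
twice.

\begin{lemma}\label{lem:variance}
We have $E\|G_S\|_{HS}^2\le\kappa^2\cN/n$ and
$E\|\Delta''_S\|_K^2\le\kappa^2\eps^2/n$.
\end{lemma}

\begin{proof}
First take $Z=B^{-1/2}(K_x\otimes K_x)$. Then
$\|Z\|_{HS}\le\kappa\|B^{-1/2}K_x\|_K$, and
$E\|B^{-1/2}K_x\|_K^2=\Tr(B^{-1}L_K)=\cN$. Next take
$Z=(f_\rho-f_\lambda)(x)K_x$. Its mean is
$Bf_\lambda-L_Kf_\lambda=\lambda f_\lambda$, and
$E\|Z\|_K^2\le\kappa^2\eps^2$.
\end{proof}

\begin{lemma}\label{lem:remainder}
We have
\[
E\|V_S\|_\lambda\le\frac{\kappa^2\sqrt{\cN}\,\eps}{n\lambda},
\qquad\text{and, if }\sigma_\rho^2\le\sigma^2,\qquad
E\|U_S\|_\lambda^2\le\frac{\kappa^2\sigma^2\cN}{4n^2\lambda}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:resolvent},
$\|V_S\|_\lambda\le\lambda^{-1}\|G_S\|\,\|\Delta''_S\|_K$. The first bound
follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:variance}.

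Given the inputs, $G_S$ and $A_S$ are fixed, and the variables
$y_i-f_\rho(x_i)$ are independent and centered. Hence
\begin{align}
E\big[\|U_S\|_\lambda^2\,\big|\,x_1,\dots,x_n\big]
&=\frac1{n^2}\sum_{i=1}^n\sigma_\rho^2(x_i)\|G_SA_S^{-1}K_{x_i}\|_K^2
\label{eq:noise}\\
&\le\frac{\sigma^2}n\Tr\big(G_SA_S^{-1}L_SA_S^{-1}G_S^*\big)
\le\frac{\sigma^2}{4n\lambda}\|G_S\|_{HS}^2,\notag
\end{align}
because $u/(u+\lambda)^2\le1/(4\lambda)$ for $u\ge0$. Take expectations and use
Lemma \ref{lem:variance}.
\end{proof}

\section{Deriving the Error Bound for a Single Machine}\label{sec:single}

When $\sigma_\rho^2$ is unbounded, we need Lemma \ref{lem:variance} with one
input held fixed. Write $G_S=\frac1n\sum_iZ_i$, where the operators
$Z_i=B^{-1/2}(L_K-K_{x_i}\otimes K_{x_i})$ are independent and centered, with
$\|Z_i\|_{HS}^2\le4\kappa^4/\lambda$ and $E\|Z_i\|_{HS}^2\le\kappa^2\cN$. The
cross terms still vanish given $x_1$, so
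\begin{equation}\label{eq:conditional}
E\big[\|G_S\|_{HS}^2\,\big|\,x_1\big]
\le\frac{4\kappa^4}{n^2\lambda}+\frac{\kappa^2\cN}n\le c\lambda a_n,
\qquad c=\kappa^2+4\kappa^4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Put $b=ca_N$, $\ell(x)=\|B^{-1/2}K_x\|_K^2$ and
$v=E[\sigma_\rho^2(x)\ell(x)]$. Since $\ell\le\kappa^2/\lambda$ and
$E\ell=\cN$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
v\le\|\sigma_\rho^2\|_p\,(\kappa^2/\lambda)^{1/p}\,\cN^{1-1/p}.
\end{equation}
Consider \eqref{eq:one} with $S=D$. The variance of a mean and
Lemmas \ref{lem:variance} and \ref{lem:remainder} give
\[
E\|B^{-1}\Delta'_D\|_\lambda\le\sqrt{\frac vN},\qquad
E\|B^{-1}\Delta''_D\|_\lambda\le\frac{\kappa\eps}{\sqrt{N\lambda}},\qquad
E\|V_D\|_\lambda\le\sqrt b\,\frac{\kappa\eps}{\sqrt{N\lambda}}.
\]
For $U_D$, note that \eqref{eq:resolvent} implies
$\|A_D^{-1}B^{1/2}\|=\|B^{1/2}A_D^{-1}\|\le\lambda^{-1/2}+\lambda^{-1}\|G_D\|$.
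Averaging the noise as in \eqref{eq:noise} and then using
\eqref{eq:conditional}, we find
\[
E\|A_D^{-1}\Delta'_D\|_K^2
\le\frac1NE\big[\sigma_\rho^2(x_1)\ell(x_1)\|A_D^{-1}B^{1/2}\|^2\big]
\le\frac{(1+\sqrt b)^2v}{N\lambda}.
\]
Since $\|U_D\|_\lambda\le\|G_D\|\,\|A_D^{-1}\Delta'_D\|_K$ and
$E\|G_D\|^2\le\lambda b$, it follows that
$E\|U_D\|_\lambda\le(\sqrt b+b)\sqrt{v/N}$. Altogether,
\[
E\|\fD-f_\rho\|_\rho\le
\eps+(1+\sqrt b+b)\Big(\frac{\kappa\eps}{\sqrt{N\lambda}}+\sqrt{\frac vN}\Big).
\]
To finish, use \eqref{eq:holder}, $\kappa^{1/p}\le1+\kappa$ and
$1+\sqrt{ca_N}+ca_N\le(1+c)(1+a_N)$.
\end{proof}

\section{Proofs for the Distributed Estimator}\label{sec:distributed}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:remainder} to the terms of \eqref{eq:many}. Each of the
$m+1$ vectors $w_jV_{D_j}$ and $V_D$ has expected norm at most
$\kappa^2\sqrt{\cN}\eps/(N\lambda)$. Each of $w_jU_{D_j}$ and $U_D$ has mean
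square norm at most $q=\kappa^2\sigma^2\cN/(4N^2\lambda)$. The $U_{D_j}$ are
independent and centered, so $E\|\sum_jw_jU_{D_j}\|_\lambda^2\le mq$. Thus the
first bracket of \eqref{eq:many} has expected norm at most
$(\sqrt m+1)\sqrt q$. Adding the two contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corrected}]
As just shown, the second bracket of \eqref{eq:many} contributes at most
$2\kappa^2t\sqrt{\cN}\eps$. For the first bracket, note that
$\sigma_\rho^2\le M^2$. We claim that
\begin{equation}\label{eq:U}
E\|U_S\|_\lambda^2\le C_\kappa M^2\lambda a_n^2 .
\end{equation}
If $\cN\ge1/2$, this follows from Lemma \ref{lem:remainder} and
$\cN\le2\cN^2$. If $\cN<1/2$, every eigenvalue of $L_K$ is less than $\lambda$,
so $E\|K_x\|_K^2=\Tr L_K\le2\lambda\cN$. Then \eqref{eq:noise} and
\eqref{eq:conditional} give
\[
E\|U_S\|_\lambda^2
\le\frac{M^2}{n\lambda^2}E\big[\|K_{x_1}\|_K^2\|G_S\|^2\big]
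\le\frac{2cM^2\cN a_n}{n}\le2cM^2\lambda a_n^2 .
\]
This proves \eqref{eq:U}. By independence and $a_N\le a/m$, we obtain
\begin{equation}\label{eq:first}
E\Big\|\sum_jw_jU_{D_j}-U_D\Big\|_\lambda
\le C_\kappa M\sqrt\lambda\Big(\frac a{\sqrt m}+\frac am\Big)
\le2C_\kappa\Phi ,
\end{equation}
and \eqref{eq:corrected} follows. If $m^3\cN\ge N\lambda$, then
$m\sqrt{t\cN}\ge1$, and so $t\sqrt{\cN}\eps\le mt^{3/2}\cN\eps\le\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The space $\HK$ consists of the functions $f(x)=\theta x$, with
$\|f\|_K=|\theta|=\sqrt2\|f\|_\rho$. We have $\kappa=1$, $\cN=1/3$,
$f_\lambda(x)=x/3$ and $\eps=\sqrt2/3$. If a proportion $u$ of the inputs in
$S$ equal $1$, then the slope of $f_{S,\lambda}$ minimizes
$u(\theta-1)^2+\theta^2$, and so equals $\varphi(u)=u/(1+u)$.

Let $u_j$ be this proportion in $D_j$. The proportion in $D$ is
$\bar u=\frac1m\sum_ju_j$. Since $\varphi''\le-1/4$ on $[0,1]$, Taylor's
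formula at $\bar u$ gives
\[
\|\fb-\fD\|_K\ge\varphi(\bar u)-\frac1m\sum_j\varphi(u_j)
\ge\frac1{8m}\sum_j(u_j-\bar u)^2 .
\]
The right side has expectation
\[
\frac18\big(\operatorname{Var}u_1-\operatorname{Var}\bar u\big)
=\frac{m-1}{32N}\ge\frac t{64}.
\]
On the other hand, $t=m^{-3}\le1/8$. Hence $a=t^2+t/3\le t$ and
$m\sqrt t=m^{-1/2}$, which give $\Phi\le3t/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:difference}]
In $L^2_{\rho_X}$ we have
$f_\rho-f_\lambda=\lambda(L_K+\lambda I)^{-1}L_K^rg_\rho$. As
$\lambda u^r/(u+\lambda)\le\lambda^r$ for $u\ge0$, this gives
$\eps\le\lambda^r\|g_\rho\|_\rho$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:rates}
E\|\fb-\fD\|_\lambda
=O\Big(\frac mN\lambda^{r-1-\gamma/2}
+\frac{\sqrt m}N\lambda^{-(1+\gamma)/2}\Big).
\end{equation}
With $m/N=\lambda^{s+\gamma}$, the expression in parentheses equals
\[
\frac{\lambda^{s-1/2}}{\sqrt m}
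\Big(\sqrt{m\lambda^{2r-1+\gamma}}+\lambda^{\gamma/2}\Big)
\le\frac{2\lambda^{s-1/2}}{\sqrt m}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Now $1/N=\lambda^{2r+\gamma}$ and $m\lambda^{2r-1+\gamma/2}\le1$. The
expression in parentheses in \eqref{eq:rates} equals
\[
\lambda^r\Big(m\lambda^{2r-1+\gamma/2}+\sqrt{m\lambda^{2r-1+\gamma}}\Big)
\le2\lambda^r .
\]
Also $N\lambda\ge1$, $a_N=O(1)$ and $\cN/N=O(\lambda^{2r})$. Thus
Theorem \ref{thm:single} with $p=\infty$ gives
$E\|\fD-f_\rho\|_\rho=O(\lambda^r)$, and the triangle inequality completes the
proof.
\end{proof}

\section*{Appendix}

We prove the refinement \eqref{eq:sharp} of Remark \ref{rem:sharp}. Put
$\tau=1/(n\lambda)$. By \eqref{eq:many}, \eqref{eq:first} and
$a\sqrt t\,\eps\le\Phi$, it suffices to show that
\begin{equation}\label{eq:V}
E\|V_S\|_\lambda\le C_\kappa(\tau+a_n\sqrt\tau)\,\eps ,
\end{equation}
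since the right side decreases with $n$. For this purpose we do use the second
order decomposition of \cite{LGZ}. The adjoint of \eqref{eq:resolvent} gives
$A_S^{-1}=B^{-1}+A_S^{-1}G_S^*B^{-1/2}$, and hence
\begin{equation}\label{eq:second}
B^{1/2}V_S=G_SB^{-1}\Delta''_S+G_SA_S^{-1}G_S^*B^{-1/2}\Delta''_S .
\end{equation}

With $Z_i$ as in Section \ref{sec:single}, expanding the fourth power gives
\[
E\|G_S\|_{HS}^4\le
\frac{E\|Z_1\|_{HS}^4}{n^3}+\frac{3(E\|Z_1\|_{HS}^2)^2}{n^2}
\le3(c\lambda a_n)^2 .
\]
The last term of \eqref{eq:second} has norm at most
$\lambda^{-3/2}\|G_S\|^2\|\Delta''_S\|_K$. By the Cauchy--Schwarz inequality,
its expected norm is at most $\sqrt3\,c\kappa a_n\sqrt\tau\,\eps$.

The first term on the right of \eqref{eq:second} equals
$n^{-2}\sum_{i,k}T_i\xi_k$, where
\[
T_i=Z_iB^{-1/2},\qquad
\xi_k=B^{-1/2}\big((f_\rho-f_\lambda)(x_k)K_{x_k}-\lambda f_\lambda\big)
\]
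are centered. Let $R=\kappa^2/\lambda$. Then $E\|\xi_k\|_K^2\le R\eps^2$. The
operator $T_i$ is a difference of two positive operators of norm at most $R$,
so it is self-adjoint and $\|T_i\|\le R$. For fixed $f\in\HK$, bounding a
variance by a second moment gives
\[
E\|T_if\|_K^2\le R\,\|B^{-1/2}f\|_\rho^2\le R\|f\|_K^2 .
\]
We split the double sum into three parts.
\begin{itemize}
\item For $i\ne k$, we have $E\|T_i\xi_k\|_K^2\le R^2\eps^2$, and two such
terms are uncorrelated unless they have the same set of indices. Their sum has
mean square norm at most $2n^2R^2\eps^2$.
\item For $\|f\|_K=1$, we have
$|E\langle f,T_i\xi_i\rangle_K|=|E\langle T_if,\xi_i\rangle_K|\le R\eps$. So
the mean of $\sum_iT_i\xi_i$ has norm at most $nR\eps$.
\item The deviation of $\sum_iT_i\xi_i$ from its mean has mean square norm at
most $nR^3\eps^2$.
\end{itemize}
Since $R/n=\kappa^2\tau$, these estimates give
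\[
E\|G_SB^{-1}\Delta''_S\|_K\le\kappa^2\tau\big(\sqrt2+1+\kappa\sqrt\tau\big)\eps .
\]
Finally, $\tau^{3/2}\le\tau+\tau^{5/2}\le\tau+a_n\sqrt\tau$. This proves
\eqref{eq:V}, and hence \eqref{eq:sharp}. \qed

\begin{thebibliography}{99}

\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized
least-squares algorithm. \emph{Foundations of Computational Mathematics},
7:331--368, 2007.

\bibitem{CLZ} X. Chang, S.-B. Lin, and D.-X. Zhou. Distributed semi-supervised
learning with kernel ridge regression. \emph{Journal of Machine Learning
Research}, 18(46):1--22, 2017.

\bibitem{GLZ} Z.-C. Guo, S.-B. Lin, and D.-X. Zhou. Learning theory of
distributed spectral algorithms. \emph{Inverse Problems}, 33:074009, 2017.

\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of
ridge regression. \emph{Foundations of Computational Mathematics},
14:569--600, 2014.

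\bibitem{LC} J. Lin and V. Cevher. Optimal convergence for distributed learning
with stochastic gradient methods and spectral algorithms. arXiv:1801.07226,
2018.

\bibitem{LGZ} S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with
regularized least squares. arXiv:1608.03339, 2016. Journal version:
\emph{Journal of Machine Learning Research}, 18(92):1--31, 2017.

\bibitem{LWZ} S.-B. Lin, D. Wang, and D.-X. Zhou. Distributed kernel ridge
regression with communications. arXiv:2003.12210, 2020.

\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge
regression with random design. arXiv:2203.08564, 2022.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of
martingales in Banach spaces. \emph{The Annals of Probability}, 22:1679--1706,
1994.

\bibitem{RN} J. Rosenblatt and B. Nadler. On the optimality of averaging in
distributed statistical learning. arXiv:1407.2724, 2014.

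\bibitem{SSZ} O. Shamir, N. Srebro, and T. Zhang. Communication efficient
distributed optimization using an approximate Newton-type method.
arXiv:1312.7853.

\bibitem{SZ} S. Smale and D.-X. Zhou. Learning theory estimates via integral
operators and their approximations. \emph{Constructive Approximation},
26:153--172, 2007.

\bibitem{SW} H. Sun and Q. Wu. Optimal rates of distributed regression with
imperfect kernels. arXiv:2006.16744, 2020.

\bibitem{ZDW} Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel
ridge regression: a distributed algorithm with minimax optimal rates.
\emph{Journal of Machine Learning Research}, 16:3299--3340, 2015.

\end{thebibliography}
\end{document}
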